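\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\name}{CIMBO}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\bb}{\bar\beta_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\name{}: Partition-Free Multi-task Bayesian Optimization\\ with Near-Optimal Regret for Every Set of Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-task Bayesian Optimization (MBO) turns offline data from related tasks into additional surrogate models for an expensive target function. JUMBO combines a cold and a warm model by splitting the domain between them, and its regret bound adds up the information gains of the two parts. We propose \name{}, which intersects any number of models and plans its queries by convex programming. It attains JUMBO's bound for the best split, up to a constant, without being given one. It does so both under JUMBO's Gaussian assumptions and for targets of bounded norm in each kernel's Hilbert space. In the second setting its regret is minimax optimal up to logarithmic factors for \emph{every} set of kernels on a finite domain, at any fixed noise level. For two kernels, the optimal rate is governed by the information gain of their harmonic mean. We also prove near-optimality of the high-probability bound in the Gaussian setting, and we nearly attain every achievable trade-off between useful and harmful transfer. On one example, JUMBO has linear regret for every split and \name{} has polylogarithmic regret.
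\end{abstract}

\section{Introduction}
Tuning a learning system or a circuit means optimizing a function that can only be queried, at a high price per query. Bayesian optimization (BO) saves queries by maintaining a surrogate model of the function. Offline records from related tasks often yield further surrogates, and Multi-task Bayesian Optimization (MBO) asks how to use them together.

JUMBO \cite{jumbo} keeps a cold Gaussian Process (GP) on the raw inputs and a warm GP on pretrained features. Each GP scores one part of the domain, and the main theorem bounds the regret through the information gains of the two parts. This leaves three gaps. The user must supply the partition. No lower bound says whether partitioning is the right way to combine models. Finally, both GPs are assumed to be exactly right, which forces them to coincide and excludes a poor warm model.

We propose \name{}, which works with the functions that all the models find plausible. It measures uncertainty over this intersection, and it buys the cheapest queries that would confirm its current estimates of the suboptimality gaps.

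Theoretically, we bound the regret of \name{} by an instance-dependent cost and by JUMBO's expression for every partition at once (Theorem~\ref{thm:upper}). We show that, whatever the kernels are, only logarithmic factors can be improved (Theorem~\ref{thm:opt}). We then allow the warm models to be wrong (Theorem~\ref{thm:guard}). The gain over partitioning can be as large as linear versus polylogarithmic regret (Proposition~\ref{prop:sep}).

\section{Background}
We maximize $f:\chi\to\mathbb{R}$ on a set of $N\ge2$ points. A query $x_t$ returns $f(x_t)$ plus independent $\mathcal{N}(0,\sigma^2)$ noise, with $\sigma>0$. We identify functions with vectors, write $e_x$ for the coordinate vectors, and put
\[
\nu=1+\sigma^{-2},\qquad C=8/\log\nu .
\]
The letter $c$ denotes absolute constants, which may differ between occurrences.

\subsection{Gaussian Process (GP) Regression}
All kernels satisfy $\kappa(x,x)\le1$. For a Gram matrix $K$, let $\|a\|_K^2=a^\top Ka$. The unit ball of the reproducing kernel Hilbert space (RKHS) is $\{K^{1/2}v:\|v\|_2\le1\}$. Its members are bounded by $1$, and its support function is $\|\cdot\|_K$.

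A \emph{design} is a vector $n\in[0,\infty)^\chi$ of query counts, possibly fractional. If $f\sim\mathcal{GP}(0,\kappa)$ and the queries, adaptive or not, have counts $n$, then the posterior of $\ip af$ is Gaussian with variance
\begin{equation}\label{eq:krig}
a^\top K^{1/2}\big(I+\sigma^{-2}K^{1/2}\operatorname{diag}(n)K^{1/2}\big)^{-1}K^{1/2}a
=\min_u\Big\{\|a-u\|_K^2+\sigma^2\sum_x\frac{u_x^2}{n_x}\Big\}.
\end{equation}
Here and below, $u_x=0$ is required where $n_x=0$, and $0/0=0$. The identity also holds for fractional $n$.

\subsection{Bayesian Optimization (BO)}
The gap of $x$ is $\Delta(x)=\max f-f(x)$, and the cumulative regret is $R_T=\sum_{t\le T}\Delta(x_t)$. The Maximum Information Gain \cite{srinivas} of a set $A$ is
\[
\Psi_s(A)=\max_{z_1,\dots,z_s\in A}\tfrac12\log\det\big(I+\sigma^{-2}[\kappa(z_i,z_j)]_{i,j}\big).
\]
Points may repeat, and $\Psi_s(\emptyset)=\Psi_0(A)=0$.

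\subsection{Multi-task Bayesian Optimization (MBO)}
We are given kernels $\kappa^1,\dots,\kappa^M$ on $\chi$, with Gram matrices $K^m$, unit balls $\B^m$ and information gains $\Psi^m$. The first is the cold kernel. The others are warm kernels built from offline data, such as $\kappa^2(x,x')=\kappa^w(h(x),h(x'))$ for a pretrained network $h$. We describe the closest methods here and other work in Section~\ref{sec:related}.

\textbf{JUMBO} \cite{jumbo} takes $M=2$ and maximizes a pointwise convex combination of the two upper confidence bounds. Suppose it uses the cold bound on a set $\chi_g$ and the warm bound on the complement $\bar\chi_g$. If $f$ is a sample from both GPs, its main theorem gives, with probability at least $1-\delta$ and for all $T$,
\begin{equation}\label{eq:jumbo}
R_T\le\sqrt{CT\beta_T\{\Psi^1_{T-s}(\chi_g)+\Psi^2_s(\bar\chi_g)\}},\qquad \beta_T=2\log\frac{N\pi^2T^2}{3\delta}.
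\end{equation}
Here $s$ is the random number of queries in $\bar\chi_g$, which the theorem does not bound.

\textbf{Elimination methods} \cite{valko,camilleri,li} have regret $\tilde O(\sqrt{T\Psi_T(\chi)})$ on the unit ball of one kernel. The matching lower bounds that we know concern particular kernels, chiefly the squared exponential and Mat\'ern families \cite{scarlett}.

\textbf{RegretMED} \cite{wagenmaker} runs a linear bandit in phases. Each phase minimizes estimated regret subject to an accuracy constraint, a finite-time form of the allocation programs of \cite{graves,endopt}. Our acquisition procedure takes this scheme from them.

\section{Partition-Free MBO via \name{}}
A partition lets only one model speak about each point. The design of \textbf{C}ertified \textbf{I}ntersection \textbf{M}ulti-task \textbf{B}ayesian \textbf{O}ptimization (\name{}) has three aims: (1) to let all models contribute to each prediction, (2) to lose no factor that grows with $M$, and (3) to query a poor point only when its information is worth its regret.

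\subsection{Regression Model}
Let $\F=\bigcap_m\B^m$. Its support function is
\begin{equation}\label{eq:star}
\|a\|_*=\max_{g\in\F}\ip ag=\min_{a_1+\dots+a_M=a}\sum_m\|a_m\|_{K^m}.
\end{equation}
Substituting it in Eq.~\ref{eq:krig} defines the \emph{joint width}
\begin{equation}\label{eq:width}
w_n(a)=\min_u\Big(\|a-u\|_*^2+\sigma^2\sum_x\frac{u_x^2}{n_x}\Big)^{1/2}.
\end{equation}
Given fresh sample means $\bar y$ from an integer design $n$, and a minimizer $u$ in Eq.~\ref{eq:width}, we estimate $\ip af$ by
\begin{equation}\label{eq:est}
\ip u{\bar y}+\ip{a-u}{\mu}.
\end{equation}
The center $\mu$ is specified in Section~\ref{sec:theory}. This is linear estimation over a convex class in the manner of Donoho \cite{donoho}.

For the analysis, let $\kappa^\cap$ be the \emph{harmonic mean} of the kernels: its squared RKHS norm is the average of their squared RKHS norms. For invertible Gram matrices, $K^\cap=(\frac1M\sum_m(K^m)^{-1})^{-1}$. Write $\B^\cap$ for its unit ball and $\Psi^\cap_T$ for its information gain on $\chi$. The definition gives $\F\subseteq\B^\cap\subseteq\sqrt M\F$. Also $\kappa^\cap(x,x)\le1$, since $g(x)^2$ is at most each squared norm of $g$.

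\subsection{Acquisition Procedure}
\begin{definition}[Certification cost]
Let $p:\chi\to(0,\infty)$ and $b>0$. A design $n$ \emph{$b$-resolves} $p$ if
\[
b\,w_n(e_x-e_{x'})\le p(x)+p(x')\quad\text{for all }x,x'.
\]
The least \emph{cost} $\ip np$ of such a design is $\Cert_b(p)$.
\end{definition}

For $p=\Delta+\eta$, a poor point is expensive to query but needs only a rough estimate.

Let $D=\max_{x,x'}\|e_x-e_{x'}\|_*$. We assume $D>0$, since otherwise the models make $f$ constant. Given $\delta\in(0,1)$, set
\[
\xi_\ell=1+2\log\frac{2N(\ell+1)^2}{\delta},\qquad b_\ell=24\sqrt{\xi_\ell},\qquad
\eta_\ell=2^{2-\ell}D\sqrt{\xi_0},\qquad J=\lceil\log_2(4N^2)\rceil .
\]

\paragraph{Algorithm 1 (\name{}).} Start from $\hat\Delta_1=0$. In phase $\ell=1,2,\dots$, put $\hat p_\ell=\hat\Delta_\ell+\eta_\ell$, pick $\hat x_\ell$ with $\hat\Delta_\ell(\hat x_\ell)=0$, and measure all costs with $\hat p_\ell$.
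\begin{enumerate}
\item \emph{Rounded design.} Find $n^\circ$ attaining $\Cert_{\sqrt2b_\ell}(\hat p_\ell)$. Draw independent counts $n_x\sim\mathrm{Poisson}(2\nu Jn^\circ_x)$. Redraw until $n$ $b_\ell$-resolves $\hat p_\ell$ and costs at most $4\nu J\ip{n^\circ}{\hat p_\ell}$.
\item \emph{Greedy design.} Consider each level $r\in\{2\eta_\ell,4\eta_\ell,\dots\}$ such that $\hat p_\ell$ takes a value in $[r/2,r)$. Starting from $n=0$, add one count at a point with $\hat p_\ell(x)<r$ and $w_n(e_x)>r/(4b_\ell)$, for as long as one exists. Sum these designs over the levels.
\item \emph{Query.} Let $n_\ell$ be the cheaper of the two designs and $Q_\ell$ its cost. First query $\hat x_\ell$ for $\lfloor Q_\ell/\eta_\ell\rfloor+1$ rounds. Then execute $n_\ell$.
\item \emph{Update.} Using the observations of $n_\ell$, let $\hat f(x)$ be the estimate in Eq.~\ref{eq:est} for $a=e_x-e_{\hat x_\ell}$. Set $\hat\Delta_{\ell+1}=\max\hat f-\hat f$.
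\end{enumerate}

By Eq.~\ref{eq:star}, widths and certification costs are second-order cone programs of size polynomial in $N$ and $M$, which we treat as solved exactly. Step~1 needs at most four draws on average (Lemma~\ref{lem:round}). Step~2 can be abandoned once it is the more expensive, which leaves at most one iteration per round of the phase. The expected number of programs per round of a phase is therefore polynomial in $N$.

\subsection{Theoretical Analysis}\label{sec:theory}
Either of the following assumptions suffices.

\begin{assumption}\label{ass:gp}
$f\sim\mathcal{GP}(0,\kappa^m)$ for every $m$. The center $\mu$ is the posterior mean at the start of the phase.
\end{assumption}
\begin{assumption}\label{ass:rkhs}
$f$ is a fixed member of $\F$. The center is $\mu=0$.
\end{assumption}

For $M=2$, Assumption~\ref{ass:gp} is the hypothesis of Eq.~\ref{eq:jumbo}. A random function has only one covariance, so it makes all the kernels equal. Assumption~\ref{ass:rkhs} lets different models be valid together. Known norm bounds other than $1$ are absorbed by rescaling.

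Let $L_T=\lceil\log_2T\rceil$, $\bb=\xi_{L_T}$ and $I(\eta)=\{1\le\ell\le L_T:\eta_\ell\ge\eta\}$. For a partition of $\chi$ into possibly empty cells $\chi_1,\dots,\chi_M$, let
\[
\Gamma_T=\max_{s_1+\dots+s_M=T}\ \sum_m\Psi^m_{s_m}(\chi_m).
\]

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:gp} or Assumption~\ref{ass:rkhs}, with probability at least $1-\delta$, \name{} satisfies the following for all $T\ge1$ and all partitions simultaneously:
\begin{align}
R_T&\le4\inf_{\eta\ge0}\Big\{T\eta+2\eta_1+6\nu J\sum_{\ell\in I(\eta)}\Cert_{68\sqrt{\bb}}(\Delta+\eta_\ell)\Big\},\label{eq:inst}\\
R_T&\le c\sqrt{CT\bb\min\{\Gamma_T,\Psi_T^\cap\}}.\label{eq:part}
\end{align}
If moreover $\chi_1\ne\chi$ and $l=\min_{x\notin\chi_1}\Delta(x)>0$, then
\begin{equation}\label{eq:gap}
R_T\le c\sqrt{CT\bb\Psi^1_T(\chi_1)}+c\,C\bb\Gamma_T\log(2T)/l .
\end{equation}
\end{theorem}

For $M=2$, $\Gamma_T$ is the term in braces in Eq.~\ref{eq:jumbo} at its worst $s$. Thus Eq.~\ref{eq:part} gives that guarantee for the best partition in hindsight, at the price of an absolute constant. It also replaces the $\log T$ in $\beta_T$ by $\log\log T$. Eq.~\ref{eq:gap} treats the case, discussed informally in \cite{jumbo}, where $s$ ought to be small because $\chi_g$ holds all the near-optimal points.

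To state optimality, let $V_T=\inf_{\text{policies}}\sup_{f\in\F}\E R_T$.

\begin{theorem}\label{thm:opt}
For every set of kernels and every $T\ge1$, the following hold.
\begin{enumerate}
\item[(a)] $\displaystyle V_T\ge\frac{\sigma}{64}\sqrt{\frac TM\Big(\frac{\Psi^\cap_T}{2+\log(1+T/\sigma^2)}-1\Big)_+}$.
\item[(b)] Under Assumption~\ref{ass:rkhs}, \name{} has $R_T\le c\sqrt\nu\,\bb\log(2T)\,V_T$ with probability at least $1-\delta$.
\item[(c)] Under Assumption~\ref{ass:gp}, suppose that some policy has $P\{R_T>\rho\}\le e^{-c_0\bb}$, where $c_0$ is a sufficiently large absolute constant. Then \name{}, which does not know $\rho$, has $R_T\le c\,\nu\log N\log(2T)\,\rho$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

Fix the noise level. For two kernels, part (a) and Eq.~\ref{eq:part} identify $\sqrt{T\Psi_T^\cap}$ as the optimal rate up to logarithms, once $\Psi_T^\cap$ is at least twice the denominator in (a). Some such proviso is needed, because a constant kernel has positive information gain and no regret. Part (b) has no proviso and no dependence on $M$.

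In part (c) the competitor is held to a smaller failure probability, a fixed power of $\delta/(N\log_2 2T)$ up to constants. This changes any bound that is polynomial in $\log(NT/\delta)$ by only a constant factor. So under JUMBO's own assumptions, no bound of that kind, for any kernel and any algorithm, beats \name{} by more than $O(\log N\log T)$.

\subsection{Guarding against negative transfer}
If the warm models can be wrong, we know only that $f\in\B^1$. A policy must then trade its regret on $\F$ against its regret on $\B^1$. A guarded version of \name{} (Appendix~\ref{app:guard}) also estimates the gaps coarsely with the cold kernel alone, and discards the warm models when a check fails. It nearly attains every achievable trade-off.

\begin{theorem}\label{thm:guard}
Fix $T$ and $1\le U\le V$. Suppose that some policy has $\E R_T\le U$ for all $f\in\F$ and $\E R_T\le V$ for all $f\in\B^1$. Given $(T,U,V)$, guarded \name{} satisfies, with probability at least $1-2\delta$,
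\[
R_T\le c\sqrt\nu\,\bb\log(2T)\times\begin{cases}U&\text{if }f\in\F,\\ V&\text{if }f\in\B^1.\end{cases}
\]
\end{theorem}

\section{An Example}
How much can be lost by partitioning? Let $\sigma=1$, $T\ge2$ and $\chi=\{x_0\}\cup\{1,\dots,T\}^2$. On the grid, let $\kappa^1$ indicate equal rows and $\kappa^2$ equal columns. Under both kernels, let $x_0$ have variance $1$ and be uncorrelated with the grid. The target $f=e_{x_0}$ satisfies Assumption~\ref{ass:rkhs}.

\begin{proposition}\label{prop:sep}
On this instance, JUMBO has $R_T\ge T-15$ with probability at least $1-\delta$, for every interpolation coefficient, including data-dependent ones. \name{} has $R_T\le c\log^3(T/\delta)$ with probability at least $1-\delta$.
\end{proposition}

Each model sees $T$ unrelated values on the grid. Together they say that $f$ is constant there, and no pointwise choice between the two can express this.

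\section{Related Work}\label{sec:related}
\textbf{Regret under a Gaussian prior}:
For squared exponential and smooth Mat\'ern kernels, the bound of \cite{srinivas} has been improved to $\tilde O(\sqrt T)$ with high probability \cite{iwazaki,takeno} and in expectation \cite{zheng}. These results use the geometry of smooth sample paths. We do not sharpen them, and Theorem~\ref{thm:opt}(c) instead covers arbitrary kernels. For independent arms, Thompson sampling is within a factor of two of the best policy in its expected number of mistakes \cite{sellke}.

\textbf{Combining models}:
The harmonic mean is a rescaled parallel sum \cite{anderson} and underlies covariance intersection in sensor fusion \cite{julier}. Under Assumption~\ref{ass:rkhs}, the $\Psi^\cap_T$ half of Eq.~\ref{eq:part} would also follow, up to logarithms, by giving $\kappa^\cap$ to an elimination method. Our additions are the matching lower bound for all kernels, the guarantees that are free of $M$, and the instance-dependent analysis behind Theorems~\ref{thm:opt} and~\ref{thm:guard}. Prior selection methods \cite{ziomek,sandberg} look for one correct model in a list and do not combine valid ones.

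\textbf{General complexity measures}:
The decision-estimation coefficient characterizes the minimax regret of convex model classes with finitely many decisions, up to logarithms and regularity conditions \cite{foster,chen}. It is the closest precedent for Theorem~\ref{thm:opt}(b), and our minimax lower bound uses a similar change of measure. Those algorithms solve saddle-point problems over the model class, whereas ours solves explicit cone programs.

\textbf{Cost of adaptation}:
Trade-offs between a small and a large function class are known for H\"older classes \cite{hadiji}, nested linear models \cite{zhu} and kernels of different regularity \cite{liu}. Theorem~\ref{thm:guard} applies to arbitrary cold and warm kernels.

\section{Conclusion}
We proposed \name{}, which replaces the partition in JUMBO by an intersection of models, and proved that its regret is optimal up to logarithmic factors for every set of kernels. The contribution is theoretical. Our absolute constants are large, the optimality ratios grow as the noise vanishes, and the algorithm must be told which of the two assumptions holds.

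\appendix
\section{Proofs of Theoretical Results}
We use one fact from convex analysis \cite[Corollary 16.4.1]{rock}. If the relative interiors of finitely many closed convex sets share a point, then the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained. Symmetric convex sets contain $0$ in their relative interiors, so this gives Eq.~\ref{eq:star}. We write $\bar\Phi$ for the standard normal tail, which satisfies $2\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$, and we put $p_\ell=\Delta+\eta_\ell$.

\subsection{Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:width}
\begin{enumerate}
\item[(i)] $w_n$ is a seminorm, is non-increasing in $n$, and equals $\|\cdot\|_*$ for $n=0$. For $k\ge1$ we have $w_{n/k}\le\sqrt k\,w_n$, and hence $k\,\Cert_b(p)\le\Cert_{b\sqrt k}(p)$.
\item[(ii)] For all $n$ and $a$, some $g\in\F$ has $\sum_xn_xg(x)^2\le\sigma^2$ and $\ip ag\ge w_n(a)$.
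\item[(iii)] Let $z_1,\dots,z_k\in\chi$ with $k\le T$, and let $n^i$ count $z_1,\dots,z_{i-1}$. For every partition, $\sum_iw_{n^i}(e_{z_i})^2\le C\Gamma_T/4$. If all $z_i$ lie in $\chi_1$, then $\Psi^1_T(\chi_1)$ may replace $\Gamma_T$. Moreover $D^2\le C\Gamma_T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Eq.~\ref{eq:width} minimizes over $u$ a seminorm of the pair $(a,u)$, so $w_n$ is a seminorm. The other properties of $w_n$ are read off the formula. If $n$ $b\sqrt k$-resolves $p$, then $n/k$ $b$-resolves it.

(ii) The set $\{g:\sum n_xg(x)^2\le\sigma^2\}$ has support function $\sigma(\sum u_x^2/n_x)^{1/2}$. Its intersection with $\F$ is compact, and the maximum of $\ip ag$ there equals $\min_u\{\|a-u\|_*+\sigma(\sum u_x^2/n_x)^{1/2}\}\ge w_n(a)$.

(iii) For $z_i\in\chi_m$, let $v_i\le1$ be the posterior variance at $z_i$ under $\kappa^m$, given the earlier points in $\chi_m$. Since $\|\cdot\|_*\le\|\cdot\|_{K^m}$, Eq.~\ref{eq:krig} gives $w_{n^i}(e_{z_i})^2\le v_i$. By concavity, $v_i\le\log(1+v_i/\sigma^2)/\log\nu$. Within one cell, the terms $\frac12\log(1+v_i/\sigma^2)$ add up to the information gain of that cell's points \cite[Lemma 5.3]{srinivas}. Summing over the cells proves the first two claims. The case $k=1$ gives $\|e_x\|_*^2\le C\Gamma_T/4$ for all $x$, which bounds $D$.
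\end{proof}

\begin{lemma}\label{lem:round}
Each draw in Step~1 is accepted with probability at least $1/4$.
\end{lemma}
\begin{proof}
We use Maurey's sampling argument \cite{pisier}. A draw is a sum of $J$ independent designs with counts $n'_x\sim\mathrm{Poisson}(2\nu n_x^\circ)$. Fix $a=e_x-e_{x'}$ and a minimizer $u$ for $w_{n^\circ}(a)$. Set
\[
u'_z=\frac{u_zn'_z}{2\nu n^\circ_z},\qquad Y=\|u-u'\|_{K^1}^2+\sigma^2\sum_z\frac{(u'_z)^2}{n'_z},\qquad S=\sigma^2\sum_z\frac{u_z^2}{n^\circ_z}.
\]
The coordinates of $u-u'$ are independent and centered, so
\[
\E Y\le(1+\sigma^2)\sum_z\frac{u_z^2}{2\nu n_z^\circ}=\frac S2 .
\]
Thus $Y\le S$ with probability at least $1/2$, and then
\[
w_{n'}(a)\le\|a-u\|_*+w_{n'}(u)\le\|a-u\|_*+\sqrt Y\le\sqrt2\,w_{n^\circ}(a).
\]
By monotonicity, one success among the $J$ summands secures the constraint for $a$. There are at most $N^2$ constraints, so all of them hold except with probability $N^22^{-J}\le1/4$. By Markov's inequality, the cost test fails with probability at most $1/2$.
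\end{proof}

\begin{lemma}\label{lem:greedy}
The greedy design $b_\ell$-resolves $\hat p_\ell$. If $r^2\ge4b_\ell^2C\Gamma_T/T$, then level $r$ costs at most $4b_\ell^2C\Gamma_T/r$. If $\{\hat p_\ell<r\}\subseteq\chi_1$, this statement also holds with $\Psi^1_T(\chi_1)$ in place of $\Gamma_T$.
\end{lemma}
\begin{proof}
Each level terminates because $w_n(e_x)\le\sigma/\sqrt{n_x}$. Given $x,x'$, take the level with $\max\{\hat p_\ell(x),\hat p_\ell(x')\}\in[r/2,r)$. Both points end with width at most $r/(4b_\ell)$, so $b_\ell w_n(e_x-e_{x'})\le r/2\le\hat p_\ell(x)+\hat p_\ell(x')$.

If level $r$ adds at least $k$ counts, where $1\le k\le T$, then Lemma~\ref{lem:width}(iii) gives $kr^2<4b_\ell^2C\Gamma_T$. The hypothesis excludes $k=T$. Hence the total count is at most $4b_\ell^2C\Gamma_T/r^2$, and each count costs less than $r$. The last claim follows in the same way.
\end{proof}

\begin{lemma}\label{lem:conf}
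With probability at least $1-\pi^2\delta/12$, we have $\max\Delta\le\eta_1$ and $\frac12p_\ell\le\hat p_\ell\le\frac32p_\ell$ for all $\ell\ge1$.
\end{lemma}
\begin{proof}
Condition on everything up to the choice of $n_\ell$. The error of Eq.~\ref{eq:est} is $\ip u{\bar y-f}-\ip{a-u}{f-\mu}$. The first term is a centered Gaussian with variance $\sigma^2\sum u_x^2/n_{\ell,x}$ and is independent of $f$.

Under Assumption~\ref{ass:gp}, the second term is a centered Gaussian with variance at most $\|a-u\|_*^2$, since the kernels coincide and conditioning reduces covariance. Under Assumption~\ref{ass:rkhs}, its absolute value is at most $\|a-u\|_*$. In both cases, using Cauchy--Schwarz in the second, the absolute error exceeds $\sqrt{\xi_\ell}\,w_{n_\ell}(a)$ with probability at most
\[
e^{-(\xi_\ell-1)/2}=\frac{\delta}{2N(\ell+1)^2}.
\]
The same bound with $\ell=0$ and the empty design gives $|f(x)-f(\hat x_1)|\le D\sqrt{\xi_0}$. Take a union bound over $x$ and $\ell\ge0$, and work on the good event.

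We have $\max\Delta\le\eta_1$, which is the claim for $\ell=1$. Assume the claim for $\ell$. Since $n_\ell$ $b_\ell$-resolves $\hat p_\ell$ and $\hat x_\ell$ minimizes $\hat p_\ell$,
\[
|\hat f(x)-f(x)+f(\hat x_\ell)|\le\frac{\hat p_\ell(x)+\hat p_\ell(\hat x_\ell)}{24}\le\frac{\Delta(x)+\eta_\ell}{8}.
\]
As $f(x)-f(\hat x_\ell)=\Delta(\hat x_\ell)-\Delta(x)$, it follows that $|\max\hat f-\Delta(\hat x_\ell)|\le\eta_\ell/8$. Therefore $|\hat\Delta_{\ell+1}-\Delta|\le(\Delta+2\eta_\ell)/8\le p_{\ell+1}/2$.
\end{proof}

\begin{lemma}\label{lem:account}
Let $\hat R_T$ be the sum over $t\le T$ of $\hat p_\ell(x_t)$, where $\ell$ is the phase of round $t$. On every run and for all $\eta\ge0$,
\[
\hat R_T\le2\Big(T\eta+2\eta_1+\sum_{\ell\in I(\eta)}Q_\ell\Big).
\]
\end{lemma}
\begin{proof}
Phase $\ell$ contributes at most $2Q_\ell+\eta_\ell$, and $\sum_\ell\eta_\ell=2\eta_1$. Use this for $\ell\in I(\eta)$. The first $k$ rounds of a phase also contribute at most $2k\eta_\ell$, because its design starts only after more than $Q_\ell/\eta_\ell$ rounds. Use this for $\ell\notin I(\eta)$, where $\eta_\ell\le\max\{\eta,\eta_1/T\}$.
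\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Work on the event of Lemma~\ref{lem:conf}, where $R_T\le2\hat R_T$. A design that $68\sqrt{\xi_\ell}$-resolves $p_\ell$ also $\sqrt2b_\ell$-resolves $\hat p_\ell$, since $34\ge24\sqrt2$. Step~1 therefore ensures
\begin{equation}\label{eq:Q}
Q_\ell\le4\nu J\,\Cert_{\sqrt2b_\ell}(\hat p_\ell)\le6\nu J\,\Cert_{68\sqrt{\xi_\ell}}(p_\ell).
\end{equation}
Since $\xi_\ell\le\bb$ on $I(\eta)$, Lemma~\ref{lem:account} gives Eq.~\ref{eq:inst}.

Now fix a partition and let $\eta^*=24\sqrt{C\bb\Gamma_T/T}$. In a phase $\ell\le L_T$, Lemma~\ref{lem:greedy} bounds the cost of each level $r\ge2\eta^*$ by $4T(\eta^*)^2/r$. For $\ell\in I(\eta^*)$ this covers all levels, so
\[
Q_\ell\le\frac{4T(\eta^*)^2}{\eta_\ell},\qquad\sum_{\ell\in I(\eta^*)}Q_\ell\le8T\eta^* .
\]
Lemma~\ref{lem:width}(iii) gives $\eta_1^2\le4C\bb\Gamma_T$. Lemma~\ref{lem:account} now yields the $\Gamma_T$ half of Eq.~\ref{eq:part}. Appending $\kappa^\cap$ to the list of kernels changes neither $\F$ nor the algorithm. Assigning all of $\chi$ to it yields the other half.

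If $l<4\eta^*$, then $\sqrt{CT\bb\Gamma_T}\le96C\bb\Gamma_T/l$, so Eq.~\ref{eq:gap} follows from Eq.~\ref{eq:part}. Suppose $l\ge4\eta^*$, and let $\eta'=24\sqrt{C\bb\Psi^1_T(\chi_1)/T}$. In each phase $\ell\le L_T$, the levels $r>l/2$ together cost at most $16T(\eta^*)^2/l$. For $r\le l/2$, any point with $\hat p_\ell(x)<r$ has $\Delta(x)<2r\le l$ and so lies in $\chi_1$. By the last claim of Lemma~\ref{lem:greedy} and the same geometric sums, these levels cost at most $8T\eta'$ over all phases in $I(\eta')$. Finally $l\le\eta_1$, so $\eta_1\le4C\bb\Gamma_T/l$. Lemma~\ref{lem:account} with $\eta=\eta'$ gives Eq.~\ref{eq:gap}.
\end{proof}

\subsection{Theorem~\ref{thm:opt}}
The next two lemmas show that the queries of any good policy form a cheap resolving design.

\begin{lemma}\label{lem:minimax}
Suppose a policy has $\E R_T\le U$ on $\F$, with $U>0$. Let $f\in\F$ have gaps $\Delta$, and let $b\ge1$ and $\eta\ge16bU/T$. Then some design $n$ of total mass $k=\lceil16bU/\eta\rceil$ $b$-resolves $\Delta+\eta$ and has $\ip n{\Delta+\eta}\le18bU+\eta$.

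If the policy also has $\E R_T\le V$ on $\B^1$, then the same $n$ $b$-resolves $\Delta+\eta V/U$ for the \emph{cold width}, which is Eq.~\ref{eq:width} with $\B^1$ in place of $\F$.
\end{lemma}
\begin{proof}
Note that $k\le T$. Run the policy for $k$ rounds on $f_0=f/(2b)$, and let $n$ be its expected counts. Then $\ip n\Delta\le2bU$ and $k\eta\le16bU+\eta$, which bounds the cost.

Suppose that $b\,w_n(e_x-e_{x'})>\Delta(x)+\Delta(x')+2\eta$ for some pair. Take $g$ from Lemma~\ref{lem:width}(ii) for $a=e_x-e_{x'}$, and put $f_\pm=f_0\pm g/2\in\F$. At any point $z$, the gaps of $f_+$ and $f_-$ add up to at least
\[
f_+(x)+f_-(x')-2f_0(z)\ge\frac{g(x)-g(x')}{2}-\frac{\Delta(x)+\Delta(x')}{2b}>\frac\eta b .
\]
So every sequence of $k$ queries has regret at least $k\eta/(2b)$ for $f_+$ or for $f_-$. For one of the signs, the set of such sequences has probability at least $1/2$ under $f_0$.

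By the chain rule, the laws of the first $k$ rounds satisfy
\[
\mathrm{KL}(P_{f_0}\|P_{f_\pm})=\sum_z\frac{n_zg(z)^2}{8\sigma^2}\le\frac18 .
\]
By Pinsker's inequality, the set has probability at least $1/4$ under the corresponding $f_\pm$. The expected regret there is at least $k\eta/(8b)\ge2U$, a contradiction.

For the second claim, repeat the argument with $g\in\B^1$ and tolerance $\eta V/U$. Now $f_\pm\in\B^1$, and the expected regret would be at least $2V$.
\end{proof}

\begin{lemma}\label{lem:bayes}
Under Assumption~\ref{ass:gp}, let $b\ge1$ and $q=\bar\Phi(2b)$. Suppose a policy has $P\{R_T>\rho\}\le q^2$. Then $\rho\ge bD$, and for every $\eta\ge\rho/T$,
\[
P\{\Cert_b(\Delta+\eta)>2\rho+\eta\}\le Ne^{-b^2/2}.
\]
\end{lemma}
\begin{proof}
Clearly $\rho\ge0$. The first query $x_1$ is independent of $f$, and some $x$ has $\|e_x-e_{x_1}\|_*\ge D/2$. Hence $\bar\Phi(2\rho/D)\le q$, so $\rho\ge bD$.

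Run the policy for $k=\lceil\rho/\eta\rceil\le T$ rounds. Let $n$ be its realized counts and $a_x=e_x-n/k$, so that $R_k=k\max_x\ip{a_x}f$. By Eq.~\ref{eq:krig}, the posterior of $\ip{a_x}f$ is Gaussian, with some mean $m_x$ and standard deviation $w_n(a_x)$. Except with probability $q^2+q+N\bar\Phi(b)\le Ne^{-b^2/2}$, three things hold:
\begin{enumerate}
\item $R_k\le\rho$;
\item the posterior probability of $R_k>\rho$ is at most $q$ (by Markov's inequality);
\item $\ip{a_x}f\le m_x+b\,w_n(a_x)$ for all $x$.
\end{enumerate}
Since $k\eta\ge\rho$, the second gives $m_x+2b\,w_n(a_x)\le\eta$ for all $x$. With the third,
\[
b\,w_n(a_x)\le\eta-\ip{a_x}f\le\eta+\Delta(x).
\]
By the triangle inequality, $n$ $b$-resolves $\Delta+\eta$. Its cost is $R_k+k\eta\le2\rho+\eta$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:opt}}
\begin{proof}
Take $g\in\F$ with $\max g-\min g=D$. At any first query, the gaps of $g$ and $-g$ add up to $D$. Thus $V_T\ge D/2>0$, and Lemma~\ref{lem:minimax} applies with $U=2V_T\ge D$.

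(a) Apply it with $f=0$, $b=1$ and $\eta=16U/T$. We get a design $n$ of mass $T$ with $w_n(e_x-e_{x'})\le64V_T/T$ for all pairs. Let $w^\cap_n$ be the width of $\kappa^\cap$ alone, so that $w_n^\cap\le\sqrt M\,w_n$. The choice $u=n/T$ shows $w_n^\cap(n/T)\le\sigma/\sqrt T$. Writing $e_x=\sum_{x'}(n_{x'}/T)(e_x-e_{x'})+n/T$, we obtain
\[
v:=\max_xw^\cap_n(e_x)^2\le2\Big(\frac{4096MV_T^2}{T^2}+\frac{\sigma^2}{T}\Big).
\]
Let $\phi_x=(K^\cap)^{1/2}e_x/\sigma$ and $A=\sum_xn_x\phi_x\phi_x^\top$. Let $B=\sum_i\phi_{z_i}\phi_{z_i}^\top$ for $T$ points attaining $\Psi_T^\cap$. By Eq.~\ref{eq:krig}, both $\operatorname{tr}((I+A)^{-1}A)$ and $\operatorname{tr}((I+A)^{-1}B)$ are at most $Tv/\sigma^2$. Each eigenvalue $\alpha$ of $A$ is at most $T/\sigma^2$ and satisfies $\log(1+\alpha)\le\frac{\alpha}{1+\alpha}(1+\log(1+\alpha))$. Hence
\begin{align*}
2\Psi^\cap_T&\le\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}((I+A)^{-1}B)\\
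&\le\big(2+\log(1+T/\sigma^2)\big)\,Tv/\sigma^2 .
\end{align*}
Substituting the bound on $v$ and rearranging gives (a).

(b) Let $b=68\sqrt{6\nu J\bb}\le c\sqrt\nu\,\bb$ and $\eta=16bU/T$. Note that $\eta_1\le bU$. By Lemmas~\ref{lem:width}(i) and~\ref{lem:minimax}, each $\ell\in I(\eta)$ has
\[
6\nu J\,\Cert_{68\sqrt{\bb}}(p_\ell)\le\Cert_b(p_\ell)\le19bU .
\]
Eq.~\ref{eq:inst} gives $R_T\le4(18+19L_T)bU$.

(c) Let $b=68\sqrt{\bb}$. Since $\bb\ge1$, there is an absolute $c_0$ with $e^{-c_0\bb}\le\bar\Phi(2b)^2$. Lemma~\ref{lem:bayes} gives $\eta_1\le\rho$. It also gives $\Cert_b(p_\ell)\le3\rho$ for all $\ell\in I(\rho/T)$, except with probability
\[
L_TNe^{-\bb/2}\le\frac{L_T\,\delta}{2(L_T+1)^2}\le\frac\delta8 .
\]
This event concerns $f$ alone, so it has the same probability when \name{} is run. Intersect it with the event of Lemma~\ref{lem:conf}, noting that $\pi^2/12+1/8<1$. Eq.~\ref{eq:inst} with $\eta=\rho/T$ gives $R_T\le4(3+18\nu JL_T)\rho$.
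\end{proof}

\subsection{Theorem~\ref{thm:guard}}\label{app:guard}
Let $\theta=V/U$, $b=68\sqrt{6\nu J\bb}$ and $\eta=16bU/T$. \emph{Guarded} \name{} uses $\mu=0$ and $\eta_\ell=2^{2-\ell}$, omits Step~2, and makes three further changes.
\begin{enumerate}
\item It keeps second gap estimates $\tilde\Delta_\ell$, starting from $0$. They are updated by Step~4 with the cold width and with a zero of $\tilde\Delta_\ell$ in place of $\hat x_\ell$. Put $\tilde p_\ell=\tilde\Delta_\ell+\theta\eta_\ell$.
\item In Step~1, $n^\circ$ must also $\sqrt2b_\ell$-resolve $\tilde p_\ell$ for the cold width, and $n$ must also $b_\ell$-resolve it. Costs are still measured with $\hat p_\ell$.
\item Before Step~3, it checks that $\tilde p_\ell\le3\theta\hat p_\ell$ everywhere, and that $Q_\ell\le20bU$ if $\ell\in I(\eta)$. If either check fails, it starts Algorithm~1 afresh with $\kappa^1$ alone.
\end{enumerate}
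The proof of Lemma~\ref{lem:round} applies to either width, and there are still at most $N^2$ constraints.

\paragraph{Proof of Theorem~\ref{thm:guard}}
\begin{proof}
Let $\hat R$ be the part of $\hat R_T$ from the rounds before any restart. Lemma~\ref{lem:account}, the second check and $U\ge1$ give $\hat R\le c\,bU\log(2T)$ on every run. Any $f\in\B^1$ has $\max\Delta\le2=\eta_1$. The proof of Lemma~\ref{lem:conf}, for the cold width and the scales $\theta\eta_\ell$, shows that with probability at least $1-\delta$, in all phases reached,
\begin{equation}\label{eq:cold}
\tfrac12(\Delta+\theta\eta_\ell)\le\tilde p_\ell\le\tfrac32(\Delta+\theta\eta_\ell).
\end{equation}

Let $f\in\B^1$. Eq.~\ref{eq:cold} and the first check give $\Delta\le6\theta\hat p_\ell$, so the regret before a restart is at most $6\theta\hat R\le c\,bV\log(2T)$. The minimax regret on $\B^1$ is at most $V$. Hence Theorem~\ref{thm:opt}(b) with $M=1$ bounds the regret after a restart, except with a further probability $\delta$.

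Let $f\in\F$. Except with a further probability $\delta$, the conclusion of Lemma~\ref{lem:conf} holds together with Eq.~\ref{eq:cold}. Then $\tilde p_\ell\le\frac32\theta p_\ell\le3\theta\hat p_\ell$, so the first check passes. For $\ell\in I(\eta)$, let $n$ be the design of Lemma~\ref{lem:minimax} at scale $\eta_\ell$. By Lemma~\ref{lem:width}(i), the design $n/(6\nu J)$ $68\sqrt{\bb}$-resolves $p_\ell$ for the joint width and $\Delta+\theta\eta_\ell$ for the cold width. As in Eq.~\ref{eq:Q}, it is feasible in Step~1, and $Q_\ell\le\ip n{p_\ell}\le18bU+2\le20bU$. So there is no restart, and $R_T\le2\hat R$.
\end{proof}

\subsection{Proposition~\ref{prop:sep}}
\begin{proof}
Before any round $t\le T$, some row and some column are unvisited. Their crossing has posterior mean $0$ and variance $1$ in both GPs, so JUMBO scores it $\sqrt{\beta_t}$ whatever the interpolation coefficient is. The sum of the first $15$ noise values at $x_0$ is at most $4\sqrt{\beta_1}$, except with probability $e^{-\beta_1/2}\le\delta$. On that event, after $15$ queries of $x_0$, both GPs score $x_0$ at most
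\[
\frac{15+4\sqrt{\beta_1}}{16}+\frac{\sqrt{\beta_t}}{4}\le1+\frac{\sqrt{\beta_t}}{2}<\sqrt{\beta_t},
\]
where we used $N\ge5$ to get $\beta_t>4$. So $x_0$ is queried at most $15$ times, and every other query has gap $1$.

Every member of $\F$ is constant on the grid, so $\|e_x-e_{x'}\|_*=0$ for grid points $x,x'$. Put mass $2b^2/(1+2\eta)^2$ on $x_0$ and the same mass on one grid point $z$. With $u=e_z-e_{x_0}$ in Eq.~\ref{eq:width}, this design $b$-resolves $\Delta+\eta$, at cost at most $2b^2$. Taking $\eta=0$ in the infimum of Eq.~\ref{eq:inst} gives $R_T\le c\,JL_T\bb\le c\log^3(T/\delta)$.
\end{proof}

\subsection{Extension to Continuous Domains}
Let $\chi\subseteq[0,r]^d$ be compact and fix $T$. Suppose that $f$ is $\Lambda$-Lipschitz in the $\ell_1$ norm with probability at least $1-\delta$. Divide the cube into cells of side at most $1/(d\Lambda T)$, and keep one point of $\chi$ from each cell that meets it. This leaves $N\le(1+rd\Lambda T)^d$ points, and the best of them has gap at most $1/T$.

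Restriction to these points preserves either assumption and cannot increase an information gain. Running \name{} on them therefore gives $R_T\le c\sqrt{CT\bb\Gamma_T}+1$ for every partition of $\chi$, with probability at least $1-2\delta$. Our optimality statements are made only for finite domains.

\end{document}
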